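# Exact Tail Classes for Finite Normalizing Flows over Tame Base Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The closure theorem of Liang, Hodgkinson and Mahoney bounds the tails of a Lipschitz flow from above. It does not identify those tails, and it does not apply to non-Lipschitz layers. We address both gaps for *finite networks*, built from arithmetic, branching, exp, log and analytic functions on compact boxes. We assume that the base is *tame*: its density can be approximated by finite networks in uniform relative error, as Gaussian and Student-t densities can. With no Lipschitz assumption, every unbounded output then has a tail asymptotically equal to a one-variable finite network. We determine exactly which tails of the output norm occur, both for all finite flows and for the Lipschitz ones. For positive densities, we also show that finite flows fit a target to arbitrarily small uniform relative error if and only if the target is tame. The main tool is a proof that tame functions are closed under integration.

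## 1 Introduction

A normalizing flow represents a distribution as the law of $f(X)$, where $X$ follows a simple base distribution and $f$ is a learned bijection. For fat-tailed variational inference (VI), one needs to know which tails such a model can have. Building on Jaini et al. [14], Liang, Hodgkinson and Mahoney [17, Theorem 1 of the preprint] sorted tails into exponential and logarithmic types and studied the closure of these classes under Lipschitz flows.

Their theorem has two limitations. First, the hypothesis fails for ordinary layers: even the coupling $(x_1,x_2)\mapsto(x_1,x_2e^{\tanh x_1})$ is not Lipschitz. Second, the conclusion is an $O(\cdot)$ bound. It does not say which tails below the bound are attained, or whether the limits defining directional tail parameters exist.

In this work we use a different property of practical flows: they are finite computations. For finite networks and tame bases, defined below, we prove the following.

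- **Closure without Lipschitz continuity.** Every unbounded output has its tail in one explicit class $\mathcal H$, whatever the depth, width or dimension. From an unbounded base, every member of $\mathcal H$ occurs (Theorem 1).
- **The exact Lipschitz image.** The inclusion in [17] is replaced by an equality (Theorem 1 and Corollary 3).
- **Multivariate tails.** Directional tail parameters always exist, and outputs with power-law decay are multivariate regularly varying (Corollary 6).
- **Attainable targets.** Among positive densities, the tame ones are exactly those that finite, possibly discontinuous, flows fit in uniform relative error (Theorem 7).

The difficulty is that a tail probability is a multiple integral, and integration leads out of the class of finite networks. Theorem 2 shows that it does so only by an arbitrarily small relative error, uniformly in all parameters.

## 2 Background: flows as finite networks

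**Definition 2.1.** A *finite network* is a map $\mathbb R^N\to\mathbb R^n$ computed by a finite acyclic graph with the following gates:

- real constants, $+,-,\times,\div$, and the step function;
- $\exp$ and $\log$;
- functions analytic near a cube $[-1,1]^k$, restricted to that cube.

A gate returns $0$ where it is undefined. A *finite flow* is a bijective finite network $\mathbb R^d\to\mathbb R^d$.

These gates produce ReLU, ELU, sigmoid, tanh, softplus, SiLU, softmax, normalization layers, real powers and rational splines. With such activations, NICE, MAF, IAF, Real-NVP, Glow, NAF, NSF, residual flows and polynomial flows are finite networks, jointly in their inputs and weights.

Let $\mathbb R_{\rm an}$ be the ordered real field with the restricted analytic functions, and let $\mathbb R_{\rm an,exp}$ be its expansion by $\exp$. *Definable* means first-order definable in $\mathbb R_{\rm an,exp}$, and *subanalytic* means definable in $\mathbb R_{\rm an}$. Every gate other than exp and log is subanalytic. We use three published facts.

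**(F1) Quantifier elimination [6].** The definable maps are exactly the finite networks. In particular, inverses, derivatives, infima and upper limits of finite networks are again finite networks.

**(F2) O-minimality [5, 6].** The following hold in both structures.

- A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover all but finitely many points. Hence it has a limit in $[-\infty,\infty]$ at infinity.
- Given finitely many definable sets and functions, space splits into finitely many definable *cells* that partition each set. On each cell, each function is the restriction of a definable $C^1$ function on an open set. In a cell, each coordinate is either a function of the earlier ones or ranges over an open interval depending on them.
- Definable maps do not increase dimension.

**(F3) Preparation [19; 8, Theorem 2.1].** Let $h(\xi,z)$ be subanalytic, with $z\in\mathbb R$. Its domain is covered by finitely many subanalytic sets, on each of which $z\ne\vartheta(\xi)$ and
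$$h(\xi,z)=A(\xi)\,|z-\vartheta(\xi)|^{\lambda}\,u(\xi,z).$$
Here $A,\vartheta$ are subanalytic, $\lambda\in\mathbb Q$, and $\frac12\le u\le2$.

We allow definable functions to equal $+\infty$ on a definable set. Functions on definable subsets are extended by zero.

## 3 Tail behavior of finite flows

### 3.1 Tail classes and tame distributions

**Definition 3.1 (Tail classes [17]).** A tail function $g$ belongs to $\mathcal E^p_\alpha$ if $g(t)=\Theta(e^{-\alpha t^p})$, and to $\mathcal L^p_\alpha$ if $g(t)=\Theta(e^{-\alpha(\log t)^p})$. An overline replaces $\Theta$ by $O$, and $\overline{\mathcal E^p}=\bigcup_{\alpha>0}\overline{\mathcal E^p_\alpha}$. A random vector is classified by the tail of its norm.

Write $g\sim h$ if $g(t)/h(t)\to1$ as $t\to\infty$. Write $g\approx_\varepsilon h$ if $e^{-\varepsilon}h\le g\le e^{\varepsilon}h$ everywhere.

**Definition 3.2.** The class $\mathcal H$ consists of the eventually positive functions $g\to0$ such that $g\sim h$ for some finite network $h:\mathbb R\to\mathbb R$.

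By (F2), the ratio of any two members of $\mathcal H$ has a limit in $[0,\infty]$.

**Definition 3.3.** A function $g:\mathbb R^N\to[0,\infty]$ is *tame* if, for every $\varepsilon>0$, there is a definable $h$ with $g\approx_\varepsilon h$. A distribution is tame if it has a tame Lebesgue density.

Tame functions are Borel, and the sets where they equal $0$ or $\infty$ are definable. They are closed under sums, products and quotients. Gaussians and products of Student-t laws are tame, so all the bases used in [17] qualify.

### 3.2 Exact closure

We say that $f$ *realizes* an eventually positive function $g$ if $\mathbb P(\|f(X)\|>t)\sim g(t)$.

**Theorem 1 (Finite maps of tail classes).** *Let $X$ have a tame distribution on $\mathbb R^d$.*

*(a) Let $f:\mathbb R^d\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R$ be finite networks; for example, $\psi$ may be the Euclidean norm or a projection. Then $\mathbb P(\psi(f(X))>t)$ either vanishes for large $t$ or belongs to $\mathcal H$. If $f(X)$ has a density, its distribution is tame.*

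*Suppose further that $\bar F(t):=\mathbb P(\|X\|>t)$ is positive for all $t$.*

*(b) A finite flow realizing $g$ exists if and only if $g\in\mathcal H$.*

*(c) A Lipschitz finite flow realizing $g$ exists if and only if $g\in\mathcal H$ and*
$$\limsup_{t\to\infty}\frac{g(t)}{\bar F(t/L)}\le1\qquad\text{for some }L>0.\tag{1}$$

*The flows in (b) and (c) can be taken to be homeomorphisms.*

Part (a) needs neither continuity nor invertibility. It rests on the next result, which is proved in Section 3.3.

**Theorem 2 (Closure under integration).** *If $g:\mathbb R^m\times\mathbb R^d\to[0,\infty]$ is tame, then so is $w\mapsto\int_{\mathbb R^d}g(w,x)\,dx$.*

*Proof of Theorem 1.* We first observe:

$(*)$ *A tame $g:\mathbb R\to[0,\infty)$ is eventually zero or asymptotic to a positive definable function.*

Its zero set is definable, so we may assume that $g$ is eventually positive. Choose definable $h_\varepsilon\approx_\varepsilon g$ for $0<\varepsilon\le1$. By (F2), $h_\varepsilon/h_1$ converges to a number in $[e^{-2},e^2]$. Thus $\limsup g/h_1\le e^{2\varepsilon}\liminf g/h_1$ for every $\varepsilon$. Hence $g\sim ch_1$ for some $c>0$.

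(a) Let $q$ be a tame density of $X$. By Theorem 2,
$$\mathbb P(\psi(f(X))>t)=\int\mathbf 1\{\psi(f(x))>t\}\,q(x)\,dx$$
is tame in $t$, and $(*)$ applies. Likewise
$$M(y,r)=(2r)^{-n}\,\mathbb P(\|f(X)-y\|_\infty<r)\tag{2}$$
is tame in $(y,r)$. Upper limits preserve both definability and $\approx_\varepsilon$, so $\limsup_{r\downarrow0}M(y,r)$ is tame. By Lebesgue differentiation, it is a density of $f(X)$ whenever one exists.

(b) Necessity follows from (a). For sufficiency we may take $g$ definable, and (a) gives a definable $h\sim\bar F$. Both are eventually $C^1$ with negative derivative. So $\sigma=g^{-1}\circ h$ is positive, $C^1$ and strictly increasing to infinity on some $[r_0,\infty)$ with $r_0>0$. Extend it linearly to $[0,r_0]$ with $\sigma(0)=0$. Then $f(x)=\sigma(\|x\|)x/\|x\|$ is a definable homeomorphism, and
$$\mathbb P(\|f(X)\|>t)=\bar F(\sigma^{-1}(t))\sim h(\sigma^{-1}(t))=g(t).$$

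(c) Let $L$ exceed the Lipschitz constant of $f$. For large $t$, $\|f(X)\|>t$ implies $\|X\|>t/L$. This gives (1).

Conversely, under (1) we have $g\sim\min\{g,h(\cdot/L)\}$, so we may assume $g(t)\le h(t/L)$. The function $\sigma$ from (b) then satisfies $\sigma(r)\le Lr$ for large $r$. By (F2), $\sigma'$ has a limit, and by l'Hôpital's rule this limit is at most $L$. Thus $\sigma$ is Lipschitz. Since $\sigma(0)=0$, the radial map $f$ is Lipschitz too. ∎

For the classes of Definition 3.1, condition (1) can be made explicit.

**Corollary 3 (The exact Lipschitz image).** *Let $X$ be tame. The tails realized by Lipschitz finite flows are exactly the $g\in\mathcal H$ that satisfy the following condition.*

| Class of $X$ | Condition on $g$ |
|---|---|
| $\mathcal E^p_\alpha$ | $g\in\overline{\mathcal E^p}$ |
| $\mathcal L^1_\alpha$ | $g\in\overline{\mathcal L^1_\alpha}$ |
| $\mathcal L^p_\alpha$, $p>1$ | $\log g(t)\le-\alpha(\log t)^p+O((\log t)^{p-1})$ |
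| $\mathcal L^p_\alpha$, $p<1$ | $\lim g(t)/\bar F(t)\le1$ |

*Proof.* In the exponential case, $\log\bar F(t/L)=-\alpha L^{-p}t^p+O(1)$. In the logarithmic case,
$$\log\bar F(t/L)=-\alpha(\log t)^p+(\alpha p\log L+o(1))(\log t)^{p-1}+O(1).$$
The $O(1)$ terms are eventually bounded by a constant independent of $L$. Since $L$ is arbitrary, the first three rows follow.

For $p<1$, the function $\bar F(t)e^{\alpha(\log t)^p}$ is bounded above and away from zero. It converges because $\bar F\in\mathcal H$. Hence $\bar F(t/L)\sim\bar F(t)$ for every $L$, which gives the last row. ∎

The third row also corrects the closure statement in [17]. For $p>1$, the map $x\mapsto2x$ already leads out of $\overline{\mathcal L^p_\alpha}$.

### 3.3 Integration with small relative error

The idea behind Theorem 2 is to take repeated logarithmic derivatives of the integrand. Either one of them yields an approximate antiderivative, or they have widely separated sizes. In the second case, the finiteness of the network forces a relation among them, and that relation yields one.

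Call a subset of $\mathbb R^m\times(0,\infty)^k$ a *slab* if it has the form
$$\Big\{(w,z):\ \Big|\sum_j a_j\log z_j-\log c(w)\Big|\le C\Big\},$$
where $a\in\mathbb Q^k\setminus\{0\}$, $c$ is positive and subanalytic, and $C$ is a constant. The next lemma is a concrete form of the valuation inequality that goes back to Wilkie [24].

**Lemma 4.** *Let $V\subset\mathbb R^m\times(0,\infty)^k$ be subanalytic, and suppose that every fibre $V_w$ has empty interior. Then finitely many slabs cover $V$.*

*Proof.* Write $\asymp$ for equality up to constant factors. Call $c(w)\prod_i z_i^{a_i}$ a monomial, where now $a=0$ is allowed.

We claim that for subanalytic $h$ on $\mathbb R^m\times(0,\infty)^j$, the domain is covered by finitely many slabs together with finitely many sets on which either $h=0$ or $|h|\asymp$ a monomial. This is clear for $j=0$.

For the inductive step, apply (F3) in the variable $z_j$, and apply the induction hypothesis to $A$ and $\vartheta$. After removing finitely many slabs and splitting further, each of $|A|$ and $|\vartheta|$ is zero or comparable to a monomial in $z_{<j}$. There are three regions.

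- Where $|\vartheta|\le z_j/2$, we have $|z_j-\vartheta|\asymp z_j$.
- Where $|\vartheta|\ge2z_j$, we have $|z_j-\vartheta|\asymp|\vartheta|$.
- Elsewhere $z_j\asymp|\vartheta|$, so the region lies in a slab.

This proves the claim.

Now split $V$ into cells. No fibre has interior, so on each cell $z_j=h(w,z_{<j})$ for some $j$ and some subanalytic $h$. By the claim, outside finitely many slabs $z_j$ is comparable to one of finitely many monomials in $z_{<j}$. Each such comparison is again a slab condition. ∎

**Lemma 5 (Approximate antiderivatives).** *Let $\varphi:\mathbb R^m\times\mathbb R\to[0,\infty)$ be definable, and let $\varepsilon>0$. There is a definable $\tilde\varphi$ with $\varphi\le\tilde\varphi\le e^\varepsilon\varphi$ such that $\int_s^{s'}\tilde\varphi(w,x)\,dx$ is a definable function of $(w,s,s')$, for $-\infty\le s\le s'\le\infty$.*

*Proof.* **Step 1: differentiation needs no new exp or log gates.** By (F1), $\varphi$ is a finite network. List the outputs of its exp and log gates in order as $y_1,\dots,y_n$. Each $y_j$ is the exponential or logarithm of $h_j(w,x,y_{<j})$, where $h_j$ is subanalytic. For a log gate we may take $h_j>0$, by resetting it to $1$ where it is not positive.

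Let $\mathcal K$ consist of the definable functions that equal $R(w,x,y_1,\dots,y_n)$ for some subanalytic $R$, for every $w$ and all but finitely many $x$. Then $\varphi\in\mathcal K$, and $\mathcal K$ is closed under subanalytic operations. We show that it is closed under $\partial_x$, with the derivative set to zero where it does not exist.

Let $R(w,x,y_1,\dots,y_j)$ be subanalytic. Choose cells on which $R$ extends to a subanalytic $C^1$ function. Define $R_0,\dots,R_j$ cell by cell as the partial derivatives of these extensions in $x,y_1,\dots,y_j$. For fixed $w$, the curve $x\mapsto(w,x,y_1,\dots,y_j)$ is $C^1$ and locally inside a single cell, apart from finitely many $x$. Away from those points,
$$\partial_x[R(w,x,y_1,\dots,y_j)]=R_0+\sum_{i\le j}R_i\,\partial_xy_i .$$
Also, $\partial_xy_{j}$ equals $y_j\,\partial_x[h_j]$ or $\partial_x[h_j]/h_j$. Induction on $j$ gives $\partial_xy_j\in\mathcal K$, and hence $\partial_x\mathcal K\subset\mathcal K$.

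**Step 2: a relation among logarithmic derivatives.** Put $D=\varphi^{-1}\partial_x$ and define
$$v_0=\frac1\varphi,\qquad v_{k+1}=\frac{|Dv_k|}{v_k},\qquad \rho_k=\frac{v_{k+1}}{v_k},$$
where division by zero gives zero. On any interval where $\varphi$ and $v_k$ are positive and $C^1$,
$$|Dx|=v_0,\qquad|D\log v_k|=v_{k+1},\qquad|D(1/v_k)|=\rho_k.\tag{3}$$

Let $N=n+1$. By Step 1, each $v_k$ is represented by a subanalytic function $P_k(w,\xi)$, where $\xi=(x,y)\in\mathbb R^N$. For fixed $w$, the image of $(P_0,\dots,P_N)$ has dimension at most $N$, so it has empty interior in $\mathbb R^{N+1}$. Lemma 4 therefore gives finitely many slabs whose union contains $(w,v_0,\dots,v_N)$ whenever these $v_k$ are positive, except at finitely many $x$ for each $w$.

Fix $\delta\in(0,\frac12]$ so that $\delta\|a\|_1\le|a_i|/2$ for the vector $a=(a_0,\dots,a_N)$ of every one of these slabs, where $a_i$ is its first nonzero entry. Decompose $\mathbb R^{m+1}$ into cells on each of which:

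- each of $\varphi,v_0,\dots,v_{N+2}$ is $C^1$, and is either positive or identically zero;
- each of $\rho_1,\dots,\rho_{N+1}$ stays in one of $[0,\delta)$, $[\delta,2]$, $(2,\infty)$;
- for each slab, $(w,v_0,\dots,v_N)$ is either always inside it or always outside it.

Call a cell a *band* if its nonempty fibres over $w$ are open intervals. The remaining cells contribute finitely many points to each fibre.

**Step 3: an antiderivative up to a constant factor.** Fix a band on which $\varphi>0$. Call a positive function on the band *flat* if the oscillation of its logarithm along a fibre is bounded independently of $w$. We show that some $v_k$ or $\rho_k$ is flat. Each case below assumes that the earlier ones fail.

*Case 1: $v_{k+1}=0$ for some $k\le N+1$.* For the least such $k$, the function $v_k$ is positive and constant on fibres.

*Case 2: $\rho_k\in[\delta,2]$ for some $1\le k\le N+1$.* Then $\rho_k$ is flat.

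*Case 3: $\rho_k>2$ for some $1\le k\le N$.* Since Case 2 fails, $\rho_{k+1}<\frac12$ or $\rho_{k+1}>2$. By (3),
$$|D\log\rho_k|\ge|v_{k+2}-v_{k+1}|\ge\tfrac12v_{k+1}.$$
Therefore
$$|D(1/\rho_k)|\ge\tfrac12v_k=\tfrac12|D\log v_{k-1}|>0.$$
Along each fibre, $1/\rho_k$ is thus monotone, with values in $(0,\frac12)$. So $\log v_{k-1}$ oscillates by at most $1$, and $v_{k-1}$ is flat.

*Case 4: $\rho_k<\delta$ for all $1\le k\le N$.* By Step 2, the band is mapped into a single slab. Hence $\Phi=\sum_{j=0}^Na_j\log v_j$ oscillates by at most $2C$ along each fibre. Let $a_i$ be the first nonzero entry of $a$. For $i<j\le N$ we have $v_{j+1}\le\delta v_{i+1}$, so
$$|D\Phi|\ge(|a_i|-\delta\|a\|_1)\,v_{i+1}\ge\tfrac12|a_i|\,|D\log v_i|>0.$$
Thus $\Phi$ is monotone along fibres, and $\log v_i$ oscillates by at most $4C/|a_i|$. So $v_i$ is flat.

In every case, (3) supplies a definable $G$, equal to $x$ or to some $\log v_k$ or $1/v_k$, such that $|DG|$ is flat. In particular, $G$ is strictly monotone on each fibre.

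**Step 4: reducing the factor to $e^\varepsilon$.** Let $b(w)>0$ be the infimum of $|DG|$ on the fibre over $w$. By flatness, the integer
$$\ell=\lfloor\varepsilon^{-1}\log(|DG|/b(w))\rfloor$$
takes finitely many values on the band, each on a definable set. Refine the decomposition so that $\ell$ is constant on cells. On each resulting band put
$$\tilde\varphi=\frac{|\partial_xG|}{b(w)e^{\ell\varepsilon}}.$$
On all other cells, and wherever $\varphi=0$, put $\tilde\varphi=\varphi$. Then $\varphi\le\tilde\varphi\le e^\varepsilon\varphi$ everywhere.

If $(s,s')$ lies in a fibre of one of these bands, the integral of $\tilde\varphi$ over it is
$$\frac{|G(w,s'-)-G(w,s+)|}{b(w)e^{\ell\varepsilon}}\in[0,\infty].$$
This is definable by (F1). The integral over a general interval is a sum of at most one such term per band. ∎

*Proof of Theorem 2.* By Tonelli's theorem and induction, it suffices to treat $d=1$. Choose a definable $h\approx_\varepsilon g$. The set of $w$ for which $\{x:h(w,x)=\infty\}$ contains an interval is definable, and there both integrals are infinite.

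For every other $w$, that set of $x$ is finite, so we may replace the infinite values of $h$ by zero. Lemma 5 then gives a definable function of $w$ within a factor $e^{\pm2\varepsilon}$ of $\int g(w,x)\,dx$. ∎

### 3.4 Multivariate tail parameters

The directional tail parameter of [17] is defined by a limit that need not exist for a general distribution. Because Theorem 2 is uniform in parameters, we obtain its existence together with its dependence on the weights.

**Corollary 6.** *Let $\theta$ range over a definable set. Let $X_\theta$ have density $q_\theta(x)$, tame jointly in $(\theta,x)$. Let $Y_\theta=f_\theta(X_\theta)$, where $(\theta,x)\mapsto f_\theta(x)$ is a finite network.*

*(a) For every $\theta$ and every unit vector $v$, the limit*
$$\alpha(\theta,v)=-\lim_{t\to\infty}\frac{\log\mathbb P(\langle v,Y_\theta\rangle>t)}{\log t}\in[0,\infty]$$
*exists. It is definable in $(\theta,v)$, so it is $C^1$ or identically infinite on each of finitely many cells.*

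*(b) For each class in Definition 3.1, the $\theta$ for which $Y_\theta$ belongs to that class form a finite union of cells.*

*(c) If $Y_\theta$ is unbounded, the law of $Y_\theta/\|Y_\theta\|$ given $\|Y_\theta\|>t$ converges weakly as $t\to\infty$. If also $\mathbb P(\|Y_\theta\|>t)=t^{-\beta+o(1)}$ with $0<\beta<\infty$, then $Y_\theta$ is multivariate regularly varying with index $\beta$.*

*Proof.* (a) By Theorem 2, the probability is within a factor $e$ of a definable $h(\theta,v,t)$. Replacing it by $h$ does not affect the limit. That limit exists by (F2) and is definable by (F1).

(b) Replace the tail of the norm by a definable function in the same way. Membership in the class is unchanged, and it becomes a first-order condition on $\theta$.

(c) For a semialgebraic subset $A$ of the sphere, $\mathbb P(\|Y_\theta\|>t,\ Y_\theta/\|Y_\theta\|\in A)$ is tame in $t$. By $(*)$ and (F2), its ratio to $\mathbb P(\|Y_\theta\|>t)$ converges. Continuous functions on the sphere are uniform limits of step functions on such sets, so the conditional laws converge weakly.

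Finally, take a definable $h\sim\mathbb P(\|Y_\theta\|>\cdot)$. The function $th'(t)/h(t)$ has a limit, which must be $-\beta$. Hence $h(st)/h(t)\to s^{-\beta}$ for every $s>0$. Together with the angular convergence, this is multivariate regular variation. ∎

The parameter $\theta$ may include learned Student-t degrees of freedom. The unnormalized densities are jointly definable, and their normalizing constants are tame by Theorem 2.

### 3.5 Limitations

- Finiteness cannot be replaced by Lipschitz continuity. The map $f(x)=x(2+\sin\log|x|)$ is bi-Lipschitz, but for Cauchy $X$ the quantity $t\,\mathbb P(|f(X)|>t)$ has no limit. For arbitrary Lipschitz maps and bases we claim only the upper bound (1).
- Definition 2.1 excludes unrestricted sine activations, the error function and general exact ODE solutions. It includes the tanh form of GELU, and explicit fixed-step solvers whose vector field is a finite network.
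- The existence statements may use every gate in Definition 2.1. They do not concern a fixed architecture, and they give no bound on network size.

## 4 Variational inference against tame targets

Suppose that a Bayesian model has finitely many continuous latent variables, and that its joint density is a product of definable factors and their normalizing constants. By Theorem 2, every proper posterior is tame, even after latent variables are integrated out. Tameness is also the exact condition for a fit that is accurate on all events, however rare.

**Theorem 7 (Attainable targets).** *Let $\mu$ and $\pi$ be distributions on $\mathbb R^d$ with almost everywhere positive densities, and let $\mu$ be tame. Then $\pi$ is tame if and only if, for every $\varepsilon>0$, some finite flow $f$ satisfies*
$$e^{-\varepsilon}\pi(A)\le f_*\mu(A)\le e^\varepsilon\pi(A)\qquad\text{for all Borel }A.\tag{4}$$
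*The flow can be taken to be autoregressive, though possibly discontinuous in its conditioning variables.*

Under (4), the ELBO gap is at most $\varepsilon$, and the importance weights lie in $[e^{-\varepsilon},e^\varepsilon]$. Every directional tail parameter is matched exactly.

*Proof.* Suppose that (4) holds for every $\varepsilon$. The function (2) is tame for each $f_*\mu$, so the corresponding function for $\pi$ is tame. As in Theorem 1(a), $\pi$ has a tame density.

Conversely, let $q$ be any tame, almost everywhere positive density, and let $\eta>0$. Its marginals $m_j(x_1,\dots,x_j)$ are tame by Theorem 2; put $m_0=1$. Reset $m_j$ to $1$ on the definable null set where it is $0$ or $\infty$.

By Lemma 5, there is a positive definable $k_j\approx_\eta m_j$ whose integrals in $x_j$ are definable. For almost every $x_{<j}$, the integral $\int k_j\,dx_j$ is within a factor $e^{\pm\eta}$ of $m_{j-1}(x_{<j})$. On the definable null set of $x_{<j}$ where this integral is infinite, replace $k_j$ by $e^{-|x_j|}$. Define
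$$K_j(x)=\frac{\int_{-\infty}^{x_j}k_j(x_{<j},s)\,ds}{\int_{\mathbb R}k_j(x_{<j},s)\,ds},\qquad\tilde q(x)=\prod_{j=1}^d\frac{k_j(x_{\le j})}{\int_{\mathbb R}k_j(x_{<j},s)\,ds}.$$
Then $K$ is a definable triangular bijection from $\mathbb R^d$ onto $(0,1)^d$. It is the Rosenblatt transform [20] of $\tilde q$, so it maps $\tilde q$ to the uniform law. Moreover, $\tilde q$ is within a factor $e^{\pm2d\eta}$ of $q$ almost everywhere.

Apply this construction to $\mu$ and to $\pi$, and put $f=K_\pi^{-1}\circ K_\mu$. This is a finite flow by (F1), and it maps $\tilde\mu$ to $\tilde\pi$. Hence (4) holds with $\varepsilon=4d\eta$. ∎

## 5 Examples

### 5.1 One coupling layer

Let $X$ be standard Gaussian in $\mathbb R^2$, and let $Y=X_2e^{X_1^2}$. The Gaussian tail estimate and Breiman's product lemma [2] give
$$\mathbb P(Y>t)\sim\sqrt{2/\pi}\;\mathbb E[(X_2)_+^{1/2}]\;(t\log t)^{-1/2}.$$
This tail belongs to $\mathcal H$ but to no $\mathcal E^p_\alpha$ or $\mathcal L^p_\alpha$. Those classes must therefore be enlarged before they can describe even one unconstrained affine layer.

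### 5.2 Eight schools

Take the eight schools model with a Gaussian prior on the mean, a half-Cauchy prior on the scale, and the scale in logarithmic coordinates. Its posterior density is positive and definable. By Theorem 7, finite flows from a Gaussian base fit it with arbitrarily small uniform relative error.

### 5.3 A power law that no finite network fits

Let $g(t)=(2+\sin\log t)/(2t)$ for $t\ge1$. This is a survival function in $\mathcal L^1_1$, so the bound in [17] permits it as the output of a Cauchy base.

Let $Y$ be any scalar output of a finite network with a tame base. By Theorem 1(a), $t\,\mathbb P(Y>t)$ has a limit in $[0,\infty]$, whereas $tg(t)$ oscillates between $\frac12$ and $\frac32$. Therefore
$$\limsup_{t\to\infty}\left|\log\frac{\mathbb P(Y>t)}{g(t)}\right|\ge\tfrac12\log3.$$
No increase in depth, width, latent dimension or Lipschitz constant removes this error.

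## 6 Related Work

**Tails of generative models.** The closest results are the Lipschitz closure theorems [14, 17]. Concentration bounds of a similar kind appear in [10, 22]. Finer tail information is known for piecewise linear generators [12, 16] and for asymptotically linear flows [9]. Tam et al. [23] drop the global Lipschitz assumption for log-concave bases and bound output moments by gradient moments. Their inequalities do not give tail asymptotics.

The tail algebra of [18] propagates a parametric family of tails through a program, using rules for independent operands. Theorem 1 allows arbitrary reuse of variables, although it supplies no comparable calculus. Hickling and Prangle [11] obtain fat tails from a non-Lipschitz final layer. Iske and Schönlieb [13] prove $L^1$ approximation by bi-Lipschitz flows, a form of approximation that does not control rare events in relative terms.

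**Integration in o-minimal structures.** Integrals of subanalytic functions are described exactly in [3, 4]. That theory does not cover unrestricted exponentials, so it excludes Gaussian densities and sigmoid gates. With exponentials, exact closure fails: the Gamma function is not definable [7]. Definable volume approximations with *additive* error are known [15], but they give no tail asymptotics.

The use of logarithmic derivatives and finite rank in Lemma 5 adapts Rosenlicht's asymptotic integration in Hardy fields [21], which concerns germs in one variable. The cellwise chain rule in Step 1 is standard; see [1]. What we add is uniformity over the whole line and over all parameters, which allows the integration to be iterated. We are not aware of an earlier form of Theorem 2.

## 7 Discussion

For finite networks over tame bases, two separate restrictions govern the output tail. Finiteness places it in $\mathcal H$, and Lipschitz continuity adds the size condition (1). Theorem 1 shows that the tail of the norm is subject to no other restriction. We leave open how large the flows in Theorem 7 must be, and when they can be chosen to be smooth.
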